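# Optimal $L^1$ Oracle Inequalities for Szemerédi Density Estimation, and How to Attain Them in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imaizumi, Maehara and Yoshida estimate a non-smooth density on $[0,1]^D$ by grouping $M$ intervals on each axis into $K$ classes. They state an $L^1$ error of order $K^D\log n/\sqrt n+1/\sqrt{\log K}$ and ask for an optimal polynomial-time estimator. Their second term cannot hold for all bounded densities and must be replaced by the actual approximation error $a$. We prove the bound $2a+O(\sqrt{(K^D+M\log K)/n})$, in which the factor 2 and the remainder are both optimal. Our main result is a polynomial-time estimator with factor $2+o(1)$ in every fixed dimension. For $D=2$ its remainder is $\widetilde O(\sqrt{(K^2+M^{7/4})/n})$. This is minimax optimal up to logarithms when $M\le K^{8/7}$, and it goes below the limit $\sqrt{KM/n}$ of low-rank estimation.

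## 1 Introduction

Recovering a density $f$ from independent observations $X_1,\dots,X_n$ is a basic task of statistics. Convergence rates for this task usually rest on smoothness, which allows neighboring observations to be pooled. When $f$ has many jumps, the regions worth pooling may lie far apart and must be found from the data.

Imaizumi, Maehara and Yoshida [14] proposed to search for them among product partitions, as in Szemerédi's regularity lemma. Their main theorem states that, for every bounded density, an exponential-time estimator satisfies

$$\|\widehat f-f\|_1=O\left(\frac{K^D\log n}{\sqrt n}+\frac1{\sqrt{D\log K}}\right)\tag{1}$$

with high probability. From this they deduce a rate of about $(\log n)^{-1/2}$.

That rate contradicts a classical lower bound, as we explain in Section 2.3. What remains meaningful is an *oracle inequality*, in which the second term of (1) is replaced by the error $a_{K,M}(f)$ of the best partition. We determine the best such inequality and then study how to attain it efficiently.

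Our contributions are the following.

- The *aggregated Szemerédi density estimator* (A-SDE) has risk at most $2a_{K,M}(f)+C\sqrt{(K^D+M\log K)/n}$, for all densities and all $K,M$ at once. Both terms are optimal. This bound is a modest extension of recent results on hypothesis selection [1, 16].
- The *cutting-plane Szemerédi density estimator* (C-SDE) is our main contribution. It runs in polynomial time and has factor $2+o(1)$ for every bounded density. For $D=2$ and $M\le K^{8/7}$, it has the optimal remainder up to logarithms. In this range it answers the corrected form of the question in [14].
- For every $D\ge2$ and every fixed accuracy, the C-SDE needs $\widetilde O(K^D+M^{(D+1)/2})$ observations. This is optimal up to logarithms when $M\le K^{2D/(D+1)}$.

## 2 Preliminaries

### 2.1 Notations

Write $I=[0,1]$, $[M]=\{1,\dots,M\}$, $\Omega=[M]^D$, $N=M^D$ and $\ell=\log n$. We identify functions on $\Omega$ with step functions on the regular grid of $I^D$. Thus $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_s$ always refer to the uniform probability measure, while $|\cdot|$ is the unnormalized Euclidean length.

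An $M\times M$ matrix acts on such functions along a specified coordinate. The semidefinite order is $\preceq$. The notation $\widetilde O$ hides powers of $\ell$. Constants $c,C$ depend only on $D$ and, when $f\le B$ is assumed, on $B$.

### 2.2 Density Estimation Problem

Fix $D\ge2$. We observe $n\ge4$ independent points with density $f$ on $I^D$. Let $p:\Omega\to\mathbb R_+$ be the average of $f$ on each grid cell. A *batch* is a set of observations not used before. Its grid histogram $\widehat p$ has mean $p$.

### 2.3 Szemerédi Partitions

Cut each axis into $M$ equal intervals and group them into at most $K$ classes of arbitrary sizes. Let $\mathfrak S_{K,M}$ be the set of resulting product partitions. For $\mathcal S\in\mathfrak S_{K,M}$, let $f_{\mathcal S}$ be the cellwise average of $f$, and put

$$a_{K,M}(f)=\min_{\mathcal S\in\mathfrak S_{K,M}}\|f-f_{\mathcal S}\|_1 .$$

The construction in [14] is the same, except that it uses random intervals and equally many intervals per class.

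The weak regularity lemma [10] bounds the integrals of $f-f_{\mathcal S}$ over product sets. It does not bound $\|f-f_{\mathcal S}\|_1$, which is what (1) needs. The following known result shows that no other argument can fill this gap.

**Slow convergence theorem** (Birgé [3], Devroye [8]). *For any sequence of density estimators on $I$ and any $b_n\downarrow0$ with $b_1\le1/32$, some density $f\le2$ satisfies $\mathbb E\|\widehat f_n-f\|_1\ge b_n$ for all $n$.*

The result extends to randomized estimators on $I^D$. Indeed, pad a univariate sample with uniform coordinates, take the first marginal of the estimate, and average over the added randomness. These operations do not increase the risk. Taking $b_n$ of order $1/\log\log n$ contradicts the rates in Corollary 1 and Theorems 2 and 3 of [14]. Hence (1) also fails in the form in which it is used there.

## 3 Szemerédi Density Estimators

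Both estimators return densities, which need not be step functions on a partition in $\mathfrak S_{K,M}$.

### 3.1 Aggregated Szemerédi Density Estimator (A-SDE)

Let $m=\lfloor n/2\rfloor$. For each $j=(K,M,\mathcal S)$ with $2\le K\le M\le n$ and $\mathcal S\in\mathfrak S_{K,M}$, let $q_j$ be the histogram of $X_1,\dots,X_m$ on $\mathcal S$. Set

$$\pi_j=K^{-(D+2)M},\qquad \eta_j=\min\Big\{\tfrac14,\sqrt{\log(1/\pi_j)/m}\Big\},$$

and start with weights $V_j=\pi_j$.

At step $t\in[m]$, let $r_t$ minimize $\sum_j\eta_jV_j\|r-q_j\|_1$ over the step densities $r$ on the common refinement of these partitions. First-order optimality provides step functions $s_j$ with $|s_j|\le1$ such that

$$\langle s_j,r_t-q_j\rangle=\|r_t-q_j\|_1,\qquad \sum_j\eta_jV_j\big(\langle s_j,r_t\rangle-s_j(x)\big)\le0\quad\text{for all }x.\tag{2}$$

Put $g_{jt}=\langle s_j,r_t\rangle-s_j(X_{m+t})$ and multiply $V_j$ by $1+\eta_jg_{jt}$. The A-SDE is $\widehat f^A=m^{-1}\sum_tr_t$.

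### 3.2 Cutting-Plane Szemerédi Density Estimator (C-SDE)

The inputs are $2\le K\le M$, a bound $B$ on $f$, and $\delta\in(0,1]$. Define

$$\sigma=\min\{1,\sqrt{N/n}\},\qquad \Lambda=M^{(D+1)/2},\qquad \varepsilon_n=K\Big(\frac{\sigma^{D-2}}n\Big)^{1/D}+\Big(\frac{\Lambda\sigma^2}n\Big)^{1/4}.\tag{3}$$

Choose constants $C_0,C_1,C_2$, each sufficiently large given the preceding ones, and put

$$h=C_0\ell\sigma,\qquad \theta=\frac{\delta}{C_1\ell^{D+2}},\qquad \rho_{\min}=C_2(\ell/\theta)^{D+4}\varepsilon_n,\qquad J=D\lceil3\log_2n\rceil .$$

If $\rho_{\min}>2$, we return the uniform density. Otherwise we maintain an estimate $r$ and look for block structure in its residual.

A *mask* is one of the functions $w=\sin(\pi kr/2B)$ or $w=\cos(\pi kr/2B)$ with $k\in[n]$. Given a mask and a batch, write

$$u=w(p-r),\qquad \widehat u=w(\widehat p-r).$$

A *size profile* is a vector $\alpha\in\{1,\frac12,\dots,2^{-\lceil\log_2M\rceil}\}^D$. It defines the following set of symmetric matrices acting on coordinate $d$:

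$$\mathcal Z_d=\Big\{Z\succeq0:\ Z_{ii'}\ge0,\ \ \textstyle\sum_{i'}Z_{ii'}\le1,\ \ Z_{ii}\le K/(\alpha_dM)\Big\}.$$

Every $Z\in\mathcal Z_d$ satisfies $Z\preceq\mathrm{Id}$. Algorithm 1 either accepts the residual or finds an operator $T$ that retains a substantial part of it and has a small diagonal.

**Algorithm 1** (input: $r$, $w$, $\alpha$ and an accuracy $\gamma$)

1. Set $\tau=\gamma/\sqrt{\alpha_1\cdots\alpha_D}$ and $W_1=\dots=W_J=0$. The matrix $W_k$ acts on the coordinate $d(k)\equiv k \pmod D$. At all times write $A_k=W_k(\mathrm{Id}+W_k)^{-1}$ for $k\ge1$, $A_k=\mathrm{Id}$ for $k\le0$, and
$$H_k=A_{k-1}\cdots A_{k-D+1},\qquad T_k=A_kH_k .$$
2. Draw two batches of size $\lceil C_1\ell^6\Lambda/\gamma^2\rceil$, giving $\widehat u$ and $\widehat u'$. For every $k\in[J]$ and every positive $j\in\{k,k-D\}$, put $U=H_k^{1/2}(\mathrm{Id}-A_j)$ and maximize $\langle U\widehat u,ZU\widehat u'\rangle$ over $Z\in\mathcal Z_{d(k)}$.
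3. If some maximum exceeds $3\tau^2$, choose one such triple $(k,j,Z)$. Add $Z$ to each of $W_j,W_{j-D},W_{j-2D},\dots$ with positive index, and return to step 2.
4. Otherwise compute $\widehat e_k=\langle\widehat u,T_k\widehat u'\rangle$ for $0\le k\le J$. If $\widehat e_J\le4\gamma^2$, *accept*. If not, find $k\in\{D,2D,\dots,J\}$ with $\widehat e_{k-D}\le2\widehat e_k$, and return $T=T_k$ and $\beta=\widehat e_k/2$.

Algorithm 2 turns each returned operator into linear constraints on $p$. Put $\kappa(\beta)=(6KJ\beta/\gamma^2)^D$.

**Algorithm 2** (C-SDE)

Form $\widehat p$ from $\lfloor n/2\rfloor$ observations. Let $\mathcal K_0$ be the set of densities $r\le B$ on $\Omega$, with the further constraint $\|r-\widehat p\|_\infty\le h/2$ if $N\le n$. Pick $r\in\mathcal K_0$. For $\rho=2,1,\frac12,\dots$, as long as $\rho\ge\rho_{\min}$, run the following *stage*.

1. Set $r_0=r$, $\gamma=\theta\rho$, $\mathcal K=\mathcal K_0$ and
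$$\Phi(r')=\frac{\|r'-r_0\|_{1+1/\ell}^2}{\rho^2}+\frac{\|r'-r_0\|_2^2}{\rho h}.$$
2. Run Algorithm 1 for all masks and size profiles in parallel, on the same sequence of batches. If every run accepts, the stage is complete.
3. Otherwise take $(w,T,\beta)$ from a run that did not accept, and set $r_*=r$. Keep $w,T,\beta$ fixed, and make the following *cut* repeatedly while $\|r-r_*\|_2\le\sqrt\beta/2$.
   - Draw a batch of size $\lceil C_1\ell^2(\kappa(\beta)/\sigma^2+1/\beta)\rceil$.
   - Let $\phi$ be $T(w(\widehat p-r))$ clipped to $[-5h,5h]$.
   - Intersect $\mathcal K$ with $\{r':\langle w\phi,r'-r\rangle\ge\beta/8\}$, and replace $r$ by the minimizer of $\Phi$ on $\mathcal K$.
4. Return to step 2.

Stop if a stage requests more than $n/(4\ell)$ observations in total, or if a step is undefined. The output $\widehat f^C$ is the result of the last completed stage, or the uniform density if there is none.

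Each round of Algorithm 1 and each cut consumes an observation. Also $N\le n^2$ whenever $\rho_{\min}\le2$ (see Section B). The C-SDE therefore solves polynomially many convex programs of polynomial size. We treat their solutions as exact; accuracy $n^{-C}$ changes only constants.

## 4 Convergence Analysis

The proofs are given in the supplementary material below.

### 4.1 Convergence Rate of the A-SDE

**Theorem 1.** *For every density $f$ on $I^D$,*

$$\mathbb E\|\widehat f^A-f\|_1\le\inf_{2\le K\le M}\left\{2a_{K,M}(f)+C\sqrt{\frac{K^D+M\log K}n}\right\}.$$

No boundedness is needed, and the partition size is selected automatically. When $M\log K\le K^D$, the remainder is of order $K^{D/2}/\sqrt n$, compared with $K^D\log n/\sqrt n$ in (1).

### 4.2 Convergence Rate of the C-SDE

**Theorem 2 (main result).** *Let $f\le B$, $2\le K\le M$ and $\delta\in(0,1]$. The C-SDE runs in time polynomial in $n$. With probability at least $1-n^{-2}$,*

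$$\|\widehat f^C-f\|_1\le(2+\delta)\,a_{K,M}(f)+C\Big(\frac{\log n}\delta\Big)^{C}\varepsilon_n,$$

*where $\varepsilon_n$ is defined in (3).*

Two choices of $\delta$ give the following statements. For the first, take $\delta=1/\log n$ and use $\sigma\le M/\sqrt n$. For the second, take $\delta=\epsilon/4$ and use $\sigma\le1$ and $a_{K,M}\le2$.

**Corollary 1.** *In the setting of Theorem 2, each of the following holds with probability at least $1-n^{-2}$.*

1. *If $D=2$, then*
$$\|\widehat f^C-f\|_1\le\Big(2+\frac1{\log n}\Big)a_{K,M}(f)+\widetilde O\left(\sqrt{\frac{K^2+M^{7/4}}n}\right).$$
2. *For any $D\ge2$ and $\epsilon\in(0,1)$, if $n\ge(K^D+M^{(D+1)/2})(C\epsilon^{-1}\log M)^C$, then $\|\widehat f^C-f\|_1\le2a_{K,M}(f)+\epsilon$.*

### 4.3 Minimax Optimality

**Theorem 3.** *(i) For $3\le K\le M$ and every estimator, there is a density $f\le2$ with $a_{K,M}(f)=0$ and*

$$\mathbb E\|\widehat f-f\|_1\ge c\min\left\{1,\sqrt{(K^D+M\log K)/n}\right\}.$$

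*(ii) For every $\mu\in[0,2)$ there is $b>0$ such that, for every $n$ and every estimator,*

$$\sup_{f\le2}\big\{\mathbb E\|\widehat f-f\|_1-\mu\,a_{3,4}(f)\big\}\ge b.$$

Thus neither term of Theorem 1 can be improved in general. Up to logarithms, the remainder in Corollary 1(1) is optimal for $M\le K^{8/7}$. For fixed small $\epsilon$, the sample size in Corollary 1(2) is likewise optimal for $M\le K^{2D/(D+1)}$.

### 4.4 Discussions

The difficulty in Theorem 2 is that the approximation error is small only in $L^1$. An error of mass $a$ can have $L^2$ norm $\sqrt a$, and a least-squares analysis pays this larger amount. In the C-SDE, a cut at level $\beta$ costs a number of observations proportional to $\beta^D$ and raises $\Phi$ by an amount proportional to $\beta^2$. These powers agree when $D=2$, which produces the term $K/\sqrt n$.

The result has limits. The logarithmic powers are large and have not been optimized. For $D\ge3$, the dependence on the accuracy is weaker than in Theorem 1. If $M=O(K)$, the plain grid histogram is already optimal, so Theorem 2 matters when $M/K$ grows.

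## 5 Comparison with Related Work

Yatracos's method [20] selects among finitely many densities with factor 3. Factor 2 was attained in [5], with nearly optimal sample size in [4], and with optimal sample size by Kale, Shaeiri and Talwar [16] and Aamand et al. [1]. The A-SDE combines the multiplicative-weights approach of [16] with the individual learning rates of [11]. These selection methods enumerate the candidates, which takes exponential time here. Theorem 3(ii) adapts the hidden-perturbation argument of [6], and the rate in Theorem 3(i) is the analogue of the graphon rate of [12].

For $D=2$, a step function with $K$ classes has rank at most $K$. Jain and Orlitsky [15] and Chhor, Klopp and Tsybakov [7] estimate rank-$K$ probability matrices in polynomial time with error $\widetilde O(\sqrt{KM/n})$, and [7] gives a matching lower bound. Corollary 1(1) is polynomially better when $K=M^t$ with $3/4<t<1$. It therefore cannot follow from a guarantee that uses rank alone.

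Comparing rows to find latent classes is familiar in graphon estimation [21]. Computational limits for block models under squared loss and clustering loss are studied in [9, 17]. Our set $\mathcal Z_d$ is a variant of the Peng–Wei relaxation [18], and Algorithm 1 is an energy-increment argument in the tradition of [10]. Multiplying a residual by functions of the current estimate is an idea from multicalibration [13]. To our knowledge, the nested operators of Algorithm 1 and the resulting $L^1$ guarantee are new.

| Estimator ($D=2$) | Factor on $a_{K,M}$ | Squared remainder times $n$, up to logarithms | Polynomial time |
|---|---|---|---|
| Grid histogram | 2 | $M^2$ | yes |
| Yatracos selection [20] | 3 | $K^2+M$ | no |
| Low rank [7, 15] | stated for exact low rank | $KM$ | yes |
| A-SDE | 2 | $K^2+M$ | no |
| C-SDE (bounded $f$) | $2+o(1)$ | $K^2+M^{7/4}$ | yes |

Table 1: $L^1$ guarantees in two dimensions.

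## 6 Conclusion

We replaced (1) by an oracle inequality with optimal factor and optimal remainder. In two dimensions and for $M\le K^{8/7}$, we attained it in polynomial time, with factor $2+o(1)$ and a logarithmic loss in the remainder. The best polynomial-time remainder for larger $M$, for $D\ge3$ and for unbounded densities remains open.

# Supplementary Material

## A Proof of Theorem 1

The bound is trivial for $M>n$, so fix an index $j$ of the construction. By (2), the sum of the weights never increases. Initially it is at most $\sum_{K\ge2}\sum_{M\ge K}K^{-2M}<1$, since $|\mathfrak S_{K,M}|\le K^{DM}$.

We have $|g_{jt}|\le2$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Therefore

$$\sum_tg_{jt}\le\min\Big\{2m,\ \frac{\log(1/\pi_j)}{\eta_j}+4\eta_jm\Big\}\le8\sqrt{m\log(1/\pi_j)}.$$

Given the past, the mean of $g_{jt}$ is $\langle s_j,r_t-f\rangle\ge\|r_t-q_j\|_1-\|f-q_j\|_1$. Convexity and the triangle inequality give

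$$\mathbb E\|\widehat f^A-f\|_1\le2\,\mathbb E\|q_j-f\|_1+8\sqrt{(D+2)M\log K/m}.$$

Finally, Cauchy–Schwarz over the cells gives $\mathbb E\|q_j-f_{\mathcal S}\|_1\le\sqrt{K^D/m}$. ∎

## B Proof of Theorem 2

Since $\rho_{\min}\le C(\ell/\delta)^C\varepsilon_n$, it suffices to prove the bound with remainder $\rho_{\min}$. This is trivial if $\rho_{\min}>2$, so assume otherwise. Then $\varepsilon_n<1$, which forces $K^D\le n$ and $\Lambda\le n$. From (3) and $\Lambda^2=MN$ we obtain

$$N\le n^2,\qquad n^{-1/2}\le\varepsilon_n\le2\sigma,\qquad \frac{\sigma^2}{\varepsilon_n^2}\le\sqrt{\frac N\Lambda}\le\frac\Lambda M.\tag{4}$$

In particular $n$ is large when $C_2$ is large, and $\varepsilon_n\le\gamma\le1$ in every stage. There are at most $2\ell$ stages, so the sample suffices for all their budgets.

Let $\xi=\widehat p-p$ come from a batch of size $m$, and let $g$ be a scalar or vector-valued function on $\Omega$ that is independent of this batch. Since $p\le B$, Bernstein's inequality in Euclidean space [19] gives

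$$|\langle g,\xi\rangle|\le C\ell\big(\|g\|_2/\sqrt m+\|g\|_\infty/m\big)\tag{5}$$

with probability at least $1-n^{-12}$. We use (5) at most $n^{10}$ times, each time conditionally on the other data that determine $g$. From now on we assume that all these instances hold.

Let $\mathbb 1_x$ be the indicator of $x\in\Omega$. Taking $g=N\mathbb 1_x$ when $N\le n$, and using $h\ge B$ otherwise, we get

$$p\in\mathcal K_0,\qquad \|p-r\|_\infty\le\min\{h,B\}\quad\text{for all }r\in\mathcal K_0.\tag{6}$$

### B.1 Estimating quadratic forms

**Lemma 1.** *In a round of Algorithm 1, let $U$ be a tensor product of matrices of operator norm at most 1, determined before the two batches are drawn. Then*

$$|\langle U\widehat u,ZU\widehat u'\rangle-\langle Uu,ZUu\rangle|\le\gamma^2$$

*simultaneously for all symmetric $Z$ that act on one coordinate and have nonnegative entries and row sums at most 1.*

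*Proof.* Write $U\widehat u=Uu+\zeta$ and $U\widehat u'=Uu+\zeta'$, where $\zeta=U(w\xi)$ and $\zeta'=U(w\xi')$. Let $Z$ act on coordinate $d$. Factor $U=U_d\otimes U'$, and let $c_i$ be row $i$ of $U_d$, so that $|c_i|\le1$.

For a function $y$, let $y_i$ be its slice at $x_d=i$. Then

$$\langle\zeta,Zy\rangle=\sum_{i,i'}Z_{ii'}\,\big\langle w\,(c_i\otimes U'^\top y_{i'}),\ \xi\big\rangle .$$

If $y$ is independent of $\xi$, applying (5) to each term gives, for all $Z$,

$$|\langle\zeta,Zy\rangle|\le C\ell\sum_i\Big(\frac{|y_i|}{\sqrt{Nm}}+\frac{\|U'^\top y_i\|_\infty}m\Big).\tag{7}$$

For $y=Uu$ we have $\sum_i|y_i|\le\sqrt{MN}\|u\|_2$. By (6), the right side of (7) is at most $C\ell(h\sqrt{M/m}+\Lambda/m)$. The same bound holds with $\zeta'$ in place of $\zeta$.

For $y=\zeta'$ we first apply (5) to $\xi'$ in two ways. The slice $\zeta'_i$ equals $\langle g,\xi'\rangle$ for a vector-valued $g$ with $|g(x)|\le N|c_i(x_d)|$. Each entry of $U'^\top\zeta'_i$ equals $\langle g,\xi'\rangle$ for a scalar $g$ with $\sum_xg(x)^2\le N^2$. Since $m\ge\Lambda\ge M$, it follows that

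$$|\zeta'_i|\le\frac{C\ell N}{\sqrt{mM}},\qquad \|U'^\top\zeta'_i\|_\infty\le C\ell\Big(\sqrt{\frac Nm}+\frac Nm\Big).$$

Substituting in (7) gives $|\langle\zeta,Z\zeta'\rangle|\le C\ell^2\Lambda/m$.

The total error is at most $C\ell^2(\Lambda/m+h\sqrt{M/m})$. By (4), $h\sqrt M\le C_0\ell\gamma\sqrt\Lambda$. The choice $m\ge C_1\ell^6\Lambda/\gamma^2$ makes the error at most $\gamma^2$. ∎

### B.2 The nested operators

**Lemma 2.** *Algorithm 1 stops within $1+J\|u\|_2^2/\gamma^2$ rounds, with one of two outcomes.*

1. *It accepts, and $\|\Pi u\|_2\le5J\tau$ for every product $\Pi=\Pi_1\cdots\Pi_D$ of orthogonal projections $\Pi_d\in\mathcal Z_d$.*
2. *It returns $(T,\beta)$ with $0\preceq T\preceq\mathrm{Id}$, $\gamma^2\le\beta\le\langle u,Tu\rangle$ and $N\max_xT_{xx}\le\kappa(\beta)$.*

*Proof.* Put $e_k=\langle u,T_ku\rangle$. The updates preserve $W_{k-D}\succeq W_k$ for $k>D$, and the map $W\mapsto W(\mathrm{Id}+W)^{-1}$ is operator monotone. Operators on different coordinates commute, and $T_{k-1}=A_{k-D}H_k$. Hence

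$$\|u\|_2^2=e_0\ge e_1\ge\dots\ge e_J\ge0,$$

and no update decreases any $e_k$.

Consider an update $(k,j,Z)$, and let $R=(\mathrm{Id}+W_j)^{-1}=\mathrm{Id}-A_j$ before it. The update leaves $H_k$ unchanged and increases $A_j$ by

$$RZ^{1/2}\big(\mathrm{Id}+Z^{1/2}RZ^{1/2}\big)^{-1}Z^{1/2}R\ \succeq\ \tfrac12RZR .$$

Lemma 1 gives $\langle u,H_kRZRu\rangle\ge2\tau^2$. So $\langle u,A_jH_ku\rangle$ increases by at least $\tau^2$. This quantity is $e_k$ if $j=k$ and $e_{k-1}$ if $j=k-D$. In both cases its index is at least $j$.

It follows that there are at most $J\|u\|_2^2/\tau^2$ updates. Moreover, every update that changes $W_i$ raises $e_i+\dots+e_J$ by at least $\tau^2$. At the end, $W_i$ is therefore a sum of at most $Je_i/\tau^2$ members of $\mathcal Z_{d(i)}$. Using $A_i\preceq W_i$ and $\alpha_d\tau^2\ge\gamma^2$, we obtain

$$N\max_x(T_k)_{xx}\le(KJe_{k-D}/\gamma^2)^D\qquad(k\ge D).\tag{8}$$

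In the last round, Lemma 1 shows that all the true quadratic forms in step 2 are at most $4\tau^2$. Hence, for $j\in\{k,k-D\}$,

$$\|\Pi H_k(\mathrm{Id}-A_j)u\|_2\le\|\Pi_{d(k)}H_k^{1/2}(\mathrm{Id}-A_j)u\|_2\le2\tau .$$

For $j\le0$ the left side is zero. Now sum the identities $T_{k-1}-T_k=H_k(\mathrm{Id}-A_k)-H_k(\mathrm{Id}-A_{k-D})$ over $k\in[J]$. This gives

$$\|\Pi u\|_2\le\sqrt{e_J}+4J\tau .$$

Lemma 1 with $U=T_k^{1/2}$ and $Z=\mathrm{Id}$ yields $|\widehat e_k-e_k|\le\gamma^2$. If the algorithm accepts, then $e_J\le5\gamma^2$, and the first outcome follows.

Otherwise every $e_k$ is at least $3\gamma^2$, so $\frac23e_k\le\widehat e_k\le\frac43e_k$. Since $\widehat e_0/\widehat e_J\le B^2/\gamma^2\le n^3\le2^{J/D}$, the index $k$ in step 4 exists. For this index, $\gamma^2\le\beta\le e_k$ and $e_{k-D}\le6\beta$. Now (8) gives the second outcome. ∎

### B.3 Completed stages are accurate

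Fix a partition $\mathcal S$ attaining $a=a_{K,M}(f)$, and let $q=f_{\mathcal S}$. Then $0\le q\le B$ and $\|p-q\|_1\le a$.

**Lemma 3.** *If a stage with scale $\rho$ completes at $r$, then $\|r-q\|_1\le a+\delta\rho/8$.*

*Proof.* On axis $d$, assign to each class $P\subseteq[M]$ of $\mathcal S$ the largest dyadic $\alpha_d\le1$ with $|P|\ge\alpha_dM/K$. The classes assigned $\alpha_d$ cover at most a fraction $2\alpha_d$ of the axis. The projection that averages within these classes and vanishes elsewhere belongs to $\mathcal Z_d$.

Let $\Pi^\alpha$ be the product of these projections. Then $u_{\mathcal S}=\sum_\alpha\Pi^\alpha u$, and there are at most $C\ell^D$ size profiles. By Cauchy–Schwarz and Lemma 2, every mask satisfies

$$\|u_{\mathcal S}\|_1\le\sum_\alpha\sqrt{2^D\alpha_1\cdots\alpha_D}\ \|\Pi^\alpha u\|_2\le C\ell^{D+1}\gamma .\tag{9}$$

Let $\chi(x)=\sum_{k\le n}b_k\sin(\pi kx/2B)$ be the $n$th Fejér mean of $\operatorname{sign}\sin(\pi x/2B)$. Then $|\chi|\le1$ and $|b_k|\le4/(\pi k)$. The Fejér kernel has mass at most $C/(nt)$ outside $[-t,t]$, so $|x|\le x\chi(x)+C/n$ for $|x|\le B$. Therefore

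$$\|r-q\|_1\le\|p-q\|_1+|\langle\chi(r-q),p-r\rangle|+C/n .$$

By the addition formula, $\sin(\pi k(r-q)/2B)$ is a sum of two terms. Each is a mask times a step function on $\mathcal S$ bounded by 1. So (9) bounds the inner product by $C\ell^{D+2}\gamma$. Since $1/n\le\gamma=\theta\rho$, the choice of $\theta$ finishes the proof. ∎

### B.4 Cuts are valid

**Lemma 4.** *Each cut keeps $p$ in $\mathcal K$ and moves $r$ by at least $\beta/(40h)$ in $L^1$.*

*Proof.* Let $u=w(p-r)$ for the current $r$, and put $y=Tu$ and $e=\langle u,Tu\rangle$. Lemma 2 and $\|r-r_*\|_2\le\sqrt\beta/2$ give $e\ge\beta/4$.

Write $\kappa=\kappa(\beta)$. The bounds $0\preceq T\preceq\mathrm{Id}$ and $NT_{xx}\le\kappa$ imply

$$\|y\|_2^2\le e,\qquad \|y\|_\infty^2\le\kappa e,\qquad \|NT\mathbb 1_x\|_2^2\le\kappa,\qquad \|NT\mathbb 1_x\|_\infty\le\kappa .$$

Let $\zeta=T(w\xi)$. Apply (5) with $g=wNT\mathbb 1_x$ and with $g=wy$. By the choice of batch size, $\|\zeta\|_\infty\le h$ and $|\langle\zeta,u\rangle|\le e/4$.

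Clipping changes $y+\zeta$ pointwise by at most $(|y|-4h)_+\le y^2/(4h)$. Since $\|u\|_\infty\le h$, it changes the inner product with $u$ by at most $e/4$. Thus

$$\langle w\phi,p-r\rangle=\langle\phi,u\rangle\ge e/2\ge\beta/8 .$$

So $p$ satisfies the new constraint. The second assertion follows from $\|w\phi\|_\infty\le5h$. ∎

### B.5 Counting observations

**Lemma 5.** *A stage that starts with $\|p-r_0\|_1\le\rho$ completes within its budget.*

*Proof.* Since $N\le n^2$, we have $\|\cdot\|_1\le\|\cdot\|_{1+1/\ell}\le C\|\cdot\|_1$ on $\Omega$. Together with (6), this gives $\Phi(p)\le C$. By Lemma 4, every iterate satisfies $\Phi(r)\le\Phi(p)$. Consequently $\|p-r\|_2^2\le C\rho h$, and every returned level satisfies $\beta\le C\rho h$.

For $1<s\le2$, the function $\|\cdot\|_s^2$ is $2(s-1)$-strongly convex with respect to $\|\cdot\|_s$ [2]. The sets $\mathcal K$ are convex and decreasing. So any iterate $r$ and any later iterate $r'$ satisfy

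$$\Phi(r')-\Phi(r)\ge\frac{\|r'-r\|_1^2}{\ell\rho^2}+\frac{\|r'-r\|_2^2}{\rho h}.\tag{10}$$

Put $L=1+\rho h/\gamma^2$. Each finished execution of step 3 moves $r$ by at least $\gamma/2$ in $L^2$. By (10), step 2 is executed at most $CL$ times. By Lemma 2, each execution takes at most $C\ell L$ rounds. Algorithm 1 thus requests at most

$$C\ell^7L^2\Lambda/\gamma^2\tag{11}$$

observations during the stage.

By Lemma 4 and (10), the levels of all cuts satisfy $\sum\beta^2\le C\ell\rho^2h^2$. This remains true if we include one last cut that is requested but not made, because $\beta\le C\rho h$. Since $\gamma^2\le\beta\le CL\gamma^2$, the cuts request at most

$$C\ell^2\Big(\frac{(K\ell)^DL^{D-2}}{\sigma^2\gamma^4}+\frac1{\gamma^6}\Big)\sum\beta^2\ \le\ \frac{C\ell^{D+5}}{\gamma^2}\Big(\frac{K^DL^{D-2}}{\theta^2}+L^2\Big)\tag{12}$$

observations.

By (4), $L\le C(\ell/\theta)\,\sigma/\varepsilon_n$. By (3), both $\Lambda(\sigma/\varepsilon_n)^2$ and $K^D(\sigma/\varepsilon_n)^{D-2}$ are at most $n\varepsilon_n^2$. Hence the sum of (11) and (12) is at most

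$$C(\ell/\theta)^{2D+5}\,n\varepsilon_n^2/\gamma^2,$$

with $C$ independent of $C_2$. Since $\gamma\ge C_2(\ell/\theta)^{D+3}\varepsilon_n$, this is below $n/(4\ell)$ for large $C_2$. ∎

### B.6 End of the proof

The first stage satisfies the hypothesis of Lemma 5, because two densities are at $L^1$ distance at most 2. Suppose a stage with scale $\rho\ge8a$ completes at $r$. Lemma 3 gives $\|r-p\|_1\le2a+\rho/8\le\rho/2$, so the next stage also completes if it is scheduled.

The last completed stage therefore has $\rho<\max\{8a,2\rho_{\min}\}$. Applying Lemma 3 to it,

$$\|\widehat f^C-f\|_1\le\|\widehat f^C-q\|_1+a\le2a+\delta\rho/8\le(2+\delta)a+\rho_{\min}.\qquad∎$$

## C Proof of Theorem 3

**(i)** Let $M'=\lfloor M/2\rfloor$ and $k=\lfloor(K-1)/2\rfloor$. Pair the first $2M'$ intervals on each axis, and give the two members of a pair the signs $+1$ and $-1$. Products of pairs form boxes indexed by $x\in[M']^D$. On each box, let $\psi$ be the product of the $D$ signs.

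For $\vartheta:[M']^D\to\{\pm1\}$ and $\epsilon\le1$, let $f_\vartheta=1+\epsilon\vartheta(x)\psi$ on box $x$, and $f_\vartheta=1$ elsewhere. This is a density bounded by 2. Given $\widehat f$, let $v(x)$ be the average of $\psi\widehat f/\epsilon$ on box $x$, clipped to $[-1,1]$. With inner products now taken on $[M']^D$,

$$\|\widehat f-f_\vartheta\|_1\ge(2/3)^D\epsilon\,(1-\langle\vartheta,v\rangle).$$

Suppose that a prior on $\vartheta$ and a number $\lambda>0$ satisfy

$$\log\mathbb E\exp(\lambda\langle\vartheta,v\rangle)\le\lambda/2\quad\text{for every fixed }v\text{ with }\|v\|_\infty\le1.\tag{13}$$

The mutual information between $\vartheta$ and the sample is at most $n\epsilon^2$, since $\mathrm{KL}(f_\vartheta\|1)\le\epsilon^2$. The variational formula for relative entropy then gives $\lambda\,\mathbb E\langle\vartheta,v\rangle\le n\epsilon^2+\lambda/2$ for the data-dependent $v$. With $\epsilon^2=\min\{1,\lambda/(4n)\}$, the Bayes risk is at least $c\epsilon$. It remains to give two priors.

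*First prior.* Fix $z:[M']\to[k]$ with fibers of size at most $2M'/k$. Let $\vartheta$ be an independent uniform sign on each product of fibers. Each such product has measure at most $(2/k)^D$, so Hoeffding's lemma gives (13) with $\lambda=(k/2)^D\ge cK^D$.

*Second prior.* Let $k'\in(k/2,k]$ be a power of two, and let $Q$ be a Hadamard matrix of order $k'$. Fix $z:[M']\to[k']$ with fibers of size at most $2M'/k'$. Put $\vartheta(x)=s(x_1)Q_{y(x_1),z(x_2)}$, with independent uniform signs $s(i)$ and labels $y(i)\in[k']$.

Then $M'\langle\vartheta,v\rangle=\sum_iY_i$, where the $Y_i$ are independent, symmetric and bounded by 1. Orthogonality of $Q$ gives $\mathbb EY_i^2\le2/k'$. For $t=\operatorname{arsinh}(k'/2)$,

$$\mathbb E\exp(tY_i)\le1+\frac2{k'}(\cosh t-1)\le1+\frac{t\sinh t}{k'}\le\exp(t/2).$$

Thus (13) holds with $\lambda=M't\ge cM\log K$.

Under either prior, $f_\vartheta$ is a step function with at most $2k+1\le K$ classes per axis. A class is given by a label and a sign, and one more class holds any unpaired interval. The larger of the two bounds proves (i).

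**(ii)** Choose $t\le1/8$ such that $1/(2t)$ is an integer and $4t<2-\mu$. All densities below depend only on $x_1$. Listing values on the four quarters of $I$, put

$$q=(1-2t,\,1-2t,\,1+t,\,1+3t),\qquad q'=(1-3t,\,1-t,\,1+2t,\,1+2t).$$

Then $\|q-q'\|_1=t$. Divide each quarter into $G$ equal blocks, and each block into $1/(2t)$ equal pieces. Mark one piece of each block, independently and uniformly.

The first prior modifies $q$ by subtracting $1/2$ on the marked pieces of the first quarter and adding $1/2$ on those of the second. The second prior modifies $q'$ in the same way on the third and fourth quarters. Every resulting density satisfies $f\le2$ and $a_{3,4}(f)\le t/2$.

Both priors have mean $(1-3t,1-t,1+t,1+3t)$. The two laws of the sample therefore agree on the event that no block contains two observations. As $G\to\infty$ with $n$ fixed, their total variation distance tends to zero.

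We may assume $0\le\widehat f\le2$. Given the sample, the mark in an unvisited block is still uniform, and the visited blocks have total measure $o(1)$. At a point of an unvisited modified block, the posterior loss under the first prior is at least

$$(1-2t)|\widehat f-q|+2t\big(\tfrac12-|\widehat f-q|\big)=(1-4t)|\widehat f-q|+t .$$

The first Bayes risk is thus at least $(1-4t)\,\mathbb E\|\widehat f-q\|_1+t/2-o(1)$. The second satisfies the same bound with $q'$. By the triangle inequality, their average is at least $(2-4t)t/2-o(1)$. This proves (ii) with $b=(2-4t-\mu)t/2$. ∎
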